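# Repairing the Large Deviations Change of Measure: Bounded Relative Error in Markovian Networks with Straight Most Likely Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling under the change of measure suggested by a large deviations analysis can have infinite variance. The known remedies require a second, problem-specific analysis of the paths that the first one neglects. We show that for a large class of problems this second analysis is unnecessary. Consider the probability that a Markovian queueing network or lattice random walk with bounded jumps reaches level $x$. Suppose that the most likely paths are finitely many straight lines, that each is followed by a twisted process whose nongrowing coordinates are geometrically ergodic, and that passage times have uniformly exponential tails. We modify the twist in a way that is the same for every problem: for a random number of steps at the beginning and end of a run, the inputs are drawn from a Pólya urn. The resulting estimator is unbiased, has expected cost $O(x\log x)$ and has bounded relative moments of every order. The result applies to multidimensional level crossing with bounded lattice increments, to Jackson networks with a single bottleneck and to shortest-queue routing among exponential servers.

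*Key words and phrases.* Monte Carlo methods, rare events, importance sampling, large deviations, queueing networks, Pólya urn.

## 1. Introduction

A large deviations analysis of a rare event usually produces, along with a decay rate, a change of measure under which the event is no longer rare. Sampling from this measure is the standard way to estimate the probability, and Siegmund [21] proved it optimal for one-dimensional level crossing. Glasserman and Wang [15] showed that in general the method is unsafe. Paths that contribute almost nothing to the probability can dominate the second moment, and can make it infinite. They repaired each of their examples by finding these paths and sampling them separately, and they cautioned that knowledge of a first moment gives no control of a second. Later remedies take this caution as their starting point. Mixtures of twists [5, 6, 22] must cover every way in which the event can occur, and state-dependent schemes [8, 9] require a subsolution of an Isaacs equation on the whole state space.

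This article shows that first-moment information does suffice, once the change of measure has been modified in a fixed manner. We consider overflow probabilities in Markovian networks with bounded jumps. We assume that the most likely paths are finitely many straight lines, that the corresponding twisted processes are stable apart from their growing coordinates, and that passage times have exponential tails. This is the usual setting for large deviations estimators, and it includes cases in which they have infinite variance. The modified estimator has bounded relative error. Neither its construction nor the conditions for its efficiency involve the second moment of any likelihood ratio, and the neglected paths never have to be identified.

Two facts are behind the result. First, a gap between the exponential rates of the most likely paths and all others confines the departures from the twisted dynamics to two boundary layers, whose lengths have exponential tails. Second, a Pólya urn imitates any bridge of length $n$, in any network of our class, to within a factor $e^{o(n)}$. The exponential tails absorb this factor.

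## 2. Problem setting

By a *network* we mean a Markov chain of the following kind. A state $z=(\phi,y)$ consists of a phase $\phi$ from a finite set and a vector $y\in\mathbb Z^d$ of *counters*. Fix an integer $R\ge1$. The *view* of $z$ is the phase together with the counters truncated to $[-R,R]$. At each step a symbol $\sigma$ is drawn from an alphabet of finite size $q\ge2$, with a probability $p(\sigma\mid z)$ that depends only on the view. These probabilities may sum to less than 1, and with the missing probability the chain is killed. The view and the symbol determine the next phase and the increment of $y$, whose maximum norm $|\cdot|$ is at most $R$.

Linear combinations and maxima of queue lengths can be carried as extra counters. The definition therefore covers uniformized queueing networks with phase-type distributions, priorities, blocking and routing by comparison of queue lengths. It does not cover multiclass first-in-first-out stations.

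Write $zw$ for the state reached from $z$ by reading the word $w$, and $P_z(w)$ for the probability of $w$. The chain $Z_t=(\phi_t,Y_t)$ starts at a fixed state $z_0$, and $P=P_{z_0}$. A state is *reachable* if it can be visited with positive probability. The first counter is the *level*, written $\ell(z)$ or $\ell_t$. For integers $x>\max(\ell_0,0)$, set
$$T_x=\min\{t:\ell_t\ge x\},\qquad A_x=\{T_x<\infty\},\qquad \alpha(x)=P(A_x).$$
An *overflow word* is a word of positive probability whose level first reaches or exceeds $x$ at its last step. Overflow during a busy cycle is obtained by killing the chain when it empties. Throughout, $c$ and $C$ denote positive constants that may change from line to line and do not depend on $x$.

An unbiased estimator of $\alpha(x)$ is *asymptotically efficient* if its second moment is $\alpha(x)^2e^{o(x)}$. It has *bounded relative error* if its second moment is $O(\alpha(x)^2)$, in which case a bounded number of runs achieves any prescribed relative precision. For queueing networks, the twist of Parekh and Walrand [19] can fail both criteria [14] and can have infinite variance [7]. Subsolution schemes restore asymptotic efficiency in particular networks [8]. Blanchet [3] obtains bounded relative error for Jackson networks, using their product form and time reversal. We know of no earlier result giving bounded relative error for a general class of networks.

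We must say what it means for a large deviations analysis to suggest a change of measure. We follow the formulation of McDonald [18]. Let $I$ and $J$ be disjoint sets of counters, with $1\in I$. The counters in $I$ are those that grow along a most likely path, and those in $J$ stay small. Put
$$F=\{z:y_i\ge R\text{ for all }i\in I\},\qquad \xi(z)=(\phi,(y_i)_{i\in J}),\qquad |\xi|=\max_{i\in J}|y_i|,$$
with $|\xi|=0$ if $J$ is empty. Suppose that at the reachable states of $F$ the network agrees with a *free network*, whose transition rule depends only on $\xi$. Denote its probabilities by $p^f$ and $P^f$. Let $\mathcal X$ be a set of values of $\xi$ that is closed under free transitions and contains the values at all reachable states of $F$. We call these data a *twist of rate* $\gamma>0$ if the following three conditions hold.

**(T1)** There is a function $h>0$ on $\mathcal X$, with $|\log h(\xi)|\le C(1+|\xi|)$, for which $H(z)=e^{\gamma\ell(z)}h(\xi(z))$ makes
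$$\bar p(\sigma\mid z)=p^f(\sigma\mid z)\,H(z\sigma)/H(z)$$
a probability distribution in $\sigma$. We write $\bar P$ and $\bar E$ for the free network driven by $\bar p$.

**(T2)** For some $o\in\mathcal X$, the time $\tau=\min\{t\ge1:\xi_t=o\}$ satisfies $\bar P_\xi(\tau>n)\le Ce^{C|\xi|-cn}$ for all $\xi\in\mathcal X$ and all $n$.

**(T3)** The *velocity* $v=\bar E_o[Y_\tau-Y_0]/\bar E_o\tau$ has $v_i>0$ for $i\in I$. For every $K$, some state with $\xi=o$ and $\min_{i\in I}y_i\ge K$ is reachable.

Note that $v_i=0$ for $i\in J$. For a word that starts at a reachable state and stays in $F$,
$$P_z(w)=\bar P_z(w)\,H(z)/H(zw).\tag{1}$$

Now suppose that we have $m\ge1$ twists of the same rate $\gamma$, with distinct velocities $v^1,\dots,v^m$. Let
$$N_x^k(\delta)=\Big\{T_x<\infty,\ \max_{t\le T_x}|Y_t-tv^k|\le\delta x\Big\}$$
be the event that overflow occurs close to the $k$th line. The large deviations information that we require is the following.

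**(L1)** $P(n\le T_x<\infty)\le Ce^{-cn}$ for all $x$ and $n$.

**(L2)** For every $\delta>0$,
$$\limsup_{x\to\infty}\frac1x\log P\Big(A_x\setminus\bigcup_{k=1}^mN_x^k(\delta)\Big)<-\gamma .$$

Condition (L1) holds, for example, if the length of a busy cycle has an exponential moment. Condition (L2) says that the $m$ lines are the only most likely paths. Other ways of reaching the level may be present in any number, with rates that exceed $\gamma$ by an arbitrarily small amount.

## 3. The repaired estimator

We first describe the urn. For $B=2,4,8,\dots$, divide the steps $1,2,\dots$ into consecutive *blocks* of $B$ steps, and divide the blocks into consecutive *windows* of $q^B$ blocks. At the start of each window, fill an urn with one ball for each word of length $B$. To generate a block, draw a ball, use its word, and return the ball together with a second one of the same kind.

An *urn started at time $s$* chooses $B=2^i$ with probability $2^{-i}$, $i\ge1$. It generates independent uniform symbols until the first block boundary at or after $s$, and continues from there with a newly filled urn. Let $U^s(w)$ be the probability that its output begins with $w$. This law depends on the network only through the alphabet.

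Let $\bar p_1,\dots,\bar p_m$ be kernels assigning to each state a distribution on the alphabet. Set $\pi(n)=n^{-2}-(n+1)^{-2}$ for $n\ge1$, so that $\pi(n)\ge n^{-3}/2$. To make a run, draw $a^*+1$, $r^*$, $j^*$ and $N$ from $\pi$, and $k^*$ uniformly from $\{1,\dots,m\}$, all independently. Let $S$ be the time of the $j^*$th visit of the level to $x-r^*$, with $S=\infty$ if there is none. Drive the network as follows.

1. Take the first $\min(a^*,S)$ symbols from an urn started at time 0.
2. Take the remaining symbols up to time $S$ from $\bar p_{k^*}$.
3. Take the symbols after time $S$ from an independent urn started at time $S$.

The run returns 0 if it uses a symbol with $p(\sigma\mid z)=0$, or if it has not reached level $x$ by time $Nx$. Otherwise it produces an overflow word $\omega$ and returns
$$\hat\beta(x)=P(\omega)/Q(\omega),$$
where $Q(\omega)$ is the probability that a run produces $\omega$.

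This probability is explicit. Let $\omega$ have length $T$, and let $\omega(a,s]$ consist of its symbols $a+1,\dots,s$. For $s<T$, let $j_s=\#\{t\le s:\ell_t=\ell_s\}$ and $\kappa_s=\pi(x-\ell_s)\pi(j_s)$. Put $\kappa_T=1-\sum_{s<T}\kappa_s$. Then
$$Q(\omega)=\lceil T/x\rceil^{-2}\sum_{s=0}^T\kappa_s\,\Gamma_s\,U^s(\omega(s,T]),\tag{2}$$
where, with $\bar P_k$ denoting the product of the kernel $\bar p_k$ along the path,
$$\Gamma_s=\frac{U^0(\omega(0,s])}{(s+1)^2}+\frac1m\sum_{k=1}^m\sum_{a<s}\pi(a+1)\,U^0(\omega(0,a])\,\bar P_k(\omega(a,s]).$$

We analyze $\hat\beta(x)$ in two results, whose proofs are in Section 5. The first is preliminary and assumes nothing about the kernels.

**PROPOSITION 1.** *For any network and any kernels, the following hold.*

(i) *$\hat\beta(x)$ is unbiased. The expected cost of a run is $O(x\log x)$ arithmetic operations and kernel evaluations.*

(ii) *If* (L1) *holds and $\alpha(x)\ge e^{-Cx}$ for large $x$, then $E_Q[\hat\beta(x)^\nu]\le\alpha(x)^\nu e^{o(x)}$ for every $\nu>1$.*

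The main result removes the factor $e^{o(x)}$ when the kernels are the ones suggested by large deviations.

**THEOREM 1.** *Suppose that a network has $m$ twists of rate $\gamma$ with distinct velocities, and that* (L1) *and* (L2) *hold. Let $\bar p_k$ agree with the $k$th twist at the reachable states of its region $F$, and be arbitrary elsewhere. Then:*

(i) $ce^{-\gamma x}\le\alpha(x)\le Ce^{-\gamma x}$;

(ii) *for every $\nu>1$,*
$$\sup_x\frac{E_Q[\hat\beta(x)^\nu]}{\alpha(x)^\nu}<\infty .$$

*In particular, $\hat\beta(x)$ has bounded relative error.*

REMARKS. (a) The estimators in [15] and [20] assign a twist to each neglected way of reaching the rare set. Here the urn stands in for all of them. It is used at every scale: over a whole run it covers paths far from the most likely ones, and over a few steps it covers short detours near the two ends of the path.

(b) The construction is a defensive mixture in the sense of Hesterberg [16]. The usual defensive component is the original law, which guarantees only a second moment of order $\alpha(x)$.

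(c) Bai, Huang, Lam and Zhao [1] show, in the Gärtner–Ellis setting, that the dominant twist alone is accurate with high probability even when its variance is large. They weaken the criterion and keep the estimator. Theorem 1 keeps the variance criterion and exact unbiasedness.

(d) Exact asymptotics for this type of problem were obtained in [11, 18] under integrability conditions on $H$. Part (i) obtains the exact order from the logarithmic condition (L2). The decomposition of a path into two short end pieces and a renewal middle is borrowed from Ornstein–Zernike theory [4]. The urn is a standard universal code. That block statistics compete with all finite-state predictors goes back to Ziv and Lempel [23], and Becher, Carton and Heiber [2] study the effect of counters on compression.

(e) Theorem 1 does not cover most likely paths that turn, or that follow a face along which the twisted process is not positive recurrent. These are the cascades and bridges of [12], and for them we have only Proposition 1. Unbounded or continuous increments, including the Gaussian examples of [15], are also outside our setting.

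(f) The constant in part (ii) is not effective, because (L2) is qualitative, and the contribution of Lemma 1 to it is very large. We make no claim about performance at moderate $x$.

## 4. Level crossing and overflow probabilities

Condition (L2) can be read from a sample path large deviations principle when one is available. It also follows from first-moment bounds of the kind used in [18]. Call $n$ an *entrance time* if $Z_n\in F$ and either $n=0$ or $Z_{n-1}\notin F$.

**PROPOSITION 2.** *Suppose that a network has a twist of rate $\gamma$ and that its lifetime has an exponential moment. Suppose also that:*

(a) *for some $c>0$, $\ \sum_nE[H(Z_n)e^{c|Y_n|};\ n\text{ is an entrance time}]<\infty$;*

(b) *for every $\delta>0$ there are $c,C$ such that*
$$P\big(A_x,\ Z_{T_x}\notin F\text{ or }h(\xi_{T_x})\le e^{-\delta x}\big)\le Ce^{-(\gamma+c)x}.$$

*Then* (L1) *and* (L2) *hold with $m=1$.*

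We give three applications.

*Level crossing.* Let $S_t$ be a random walk on $\mathbb Z^n$, started at 0, with bounded increments $X$. Assume that $EX^i<0<P(X^i>0)$ for each $i$ and that no two coordinates of $X$ are almost surely equal. The level is $\max_iS_t^i$. Let $\gamma_i>0$ solve $Ee^{\gamma_iX^i}=1$, and put $\gamma=\min_i\gamma_i$. The kernels twist the increments by $e^{\gamma X^k}$, for each $k$ with $\gamma_k=\gamma$. This is the bounded lattice version of the problem in Section 4 of [15], in any dimension and with ties allowed.

*Jackson networks.* Consider a stable open Jackson network with arrival rates $\lambda_i$, service rates $\mu_i$, routing probabilities $P_{ij}$, exit probabilities $P_{i0}$ and throughputs $\Lambda_i>0$. Assume that a single station $b$ has the highest load $\rho=\max_i\rho_i$, where $\rho_i=\Lambda_i/\mu_i$. The level is the total population during a busy cycle, and $\gamma=-\log\rho$. Let $f_i$ be the probability that a customer at $i$ ever visits $b$, with $f_b=1$. In terms of the queue lengths $n_i$, take
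$$H=\prod_i\theta_i^{n_i},\qquad\theta_i=1+(\rho^{-1}-1)f_i .$$
This is the twist of [13, 19]. For queues in tandem it interchanges the arrival rate and the smallest service rate, and without repair it can give infinite variance [7].

*Shortest-queue routing.* Poisson arrivals of rate $\lambda$ join the shortest of $n\ge2$ queues, with ties going to the lowest index. Service is exponential at rates $\mu_1,\dots,\mu_n$, and $\rho=\lambda/\sum_i\mu_i<1$. The level is the total population during a busy cycle, $\gamma=-\log\rho$ and $H=\rho^{-\ell}$. This twist appears in [11]. The model has no product form.

**THEOREM 2.** *The hypotheses of Theorem* 1 *hold in each of these three models. Hence $\hat\beta(x)$ has bounded relative moments of every order in each of them.*

## 5. Proofs

We begin with the property of the urn on which everything else depends.

**LEMMA 1.** *For every network and every $\varepsilon>0$, there is a $C$ such that*
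$$P_z(w)\le Ce^{\varepsilon n}\,U^s(w)\,P_z(Z_n=zw)$$
*for all times $s$, states $z$ and words $w$ of length $n$ with $P_z(w)>0$.*

PROOF. Let $w$ occupy steps $s+1,\dots,s+n$, and let $y(t)$ be the counters along it. Fix $B$, put $M=q^B$ and $W=BM$, and consider a window contained in these steps. Call a counter *near* if its absolute value at the start of the window is at most $R(W+1)$. The other counters have constant truncated values throughout the window, whatever symbols are read.

Label each block with the phase and the near counters at its beginning and at its end. Now permute blocks that have equal labels. By induction along the window, each block is read through the same views as before. It therefore has the same probability and produces the same increments. The new word thus has the same probability as $w$ and reaches the same state at the end of the window.

Write $\mathcal M(\cdot)$ for the number of distinct orderings of a sequence. The number of words obtained in this way is
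$$\frac{\mathcal M(\text{labelled blocks})}{\mathcal M(\text{labels})}\ge\frac{\mathcal M(\text{blocks})}{\mathcal M(\text{labels})}.$$
Given $B$, the urn produces the contents of the window with probability
$$\binom{2M-1}{M}^{-1}\frac1{\mathcal M(\text{blocks})}\ge\frac{4^{-M}}{\mathcal M(\text{blocks})}.$$

For any probability distribution on labels, $\mathcal M(\text{labels})$ is at most the reciprocal of the product of the probabilities of the labels that occur. Use the distribution proportional to $\prod(2+|y|)^{-2}$, where the product is over the counter values in the label. A counter changes by at most $RB$ within a block, and a near counter stays within $3RW$ of zero. Hence $\log(4^M\mathcal M(\text{labels}))$ is at most the sum, over the steps $t$ of the window, of
$$e_B(t)=\frac{C\log B}{B}+\frac4B\sum_{i=1}^d\log(2+|y_i(t)|)\,\mathbf 1\{|y_i(t)|\le3RW\}.$$

Fewer than $2W$ steps lie outside complete windows, and the urn produces their symbols with probability bounded below in terms of $B$. Let $\mathcal N$ be the number of words obtained by permuting within all the complete windows. Then, for some $c_B>0$,
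$$U^s(w)\ge c_B\,\mathcal N^{-1}\exp\Big(-\sum_te_B(t)\Big),\qquad \mathcal N\,P_z(w)\le P_z(Z_n=zw).$$

Since $W=Bq^B$, the indicator in $e_B(t)$ vanishes unless $B\ge c\log(2+|y_i(t)|)$. Summing over $B=2,4,8,\dots$ therefore gives $\sum_Be_B(t)\le C_1$, where $C_1$ does not depend on $y(t)$. So one of the first $\lceil C_1/\varepsilon\rceil$ block lengths has $\sum_te_B(t)\le\varepsilon n$. $\square$

We shall apply Lemma 1 to networks enlarged by finitely many counters and phases. Because $C$ does not depend on $z$, it is uniform in any parameter that enters only as the initial value of a counter.

PROOF OF PROPOSITION 1. For an overflow word of length $T$, we have $\kappa_T\ge(T+1)^{-2}$, since there is no switch before $T$ if $j^*>T$. The term $s=T$ in (2) gives $Q(\omega)\ge cT^{-6}U^0(\omega)>0$. Thus $E_Q\hat\beta(x)=\sum_\omega P(\omega)=\alpha(x)$.

A run has at most $Nx$ steps, and draws from the urn can be made one symbol at a time. In evaluating (2), all block lengths $B>T$ give the uniform law. For each $B\le T$, the urn probabilities depend only on the counts of blocks and of their initial segments, which can be kept in a tree. All prefix probabilities are then found in one forward pass and all suffix probabilities in one backward pass, each of cost $O(T)$. The $\Gamma_s$ follow by forward recursion. The total is $O(T\log T)$, and $E[N\log N]<\infty$. This proves (i).

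For (ii), add the counter $x-\ell$ and allow no further step once it is nonpositive. Lemma 1 gives $P(\omega)\le Ce^{\varepsilon T}U^0(\omega)\alpha(x)$. Since $\varepsilon$ is arbitrary, for every $\varepsilon>0$ there is a $C$ with
$$P(\omega)/Q(\omega)\le Ce^{\varepsilon T}\alpha(x).$$
We have $E_Q[\hat\beta^\nu;\mathcal D]=E[(P/Q)^{\nu-1};\mathcal D]$ for any set $\mathcal D$ of overflow words. Split this expectation at $T=Mx$, and use (L1) for the longer words. For any $M$ and all sufficiently small $\varepsilon$,
$$E_Q[\hat\beta^\nu;\mathcal D]\le C\alpha(x)^{\nu-1}\big(e^{\nu\varepsilon Mx}P(\mathcal D)+e^{-c_1Mx}\big),\tag{3}$$
where $c_1>0$ depends only on (L1). Take $\mathcal D=A_x$, choose $M$ so that $e^{-c_1Mx}\le\alpha(x)$ for large $x$, and let $\varepsilon$ tend to 0. $\square$

For the next two lemmas, fix one twist and drop its index. The visits to $o$ cut the twisted free network into independent, identically distributed *cycles*, whose lengths have an exponential moment by (T2). Let $\bar\tau=\bar E_o\tau$, and let $\tau_n$ be the end of the $n$th cycle.

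**LEMMA 2.** (i) *For each $\eta>0$,*
$$\bar P_z\Big(\max_{t\le n}|Y_t-Y_0-tv|>\eta n\Big)\le Ce^{C_0|\xi(z)|-cn},$$
*where $C_0$ does not depend on $\eta$.*

(ii) *Let $V_l$ be the total number of visits to level $l$. Every moment of $V_l$ under $\bar P_z$ is bounded, uniformly in $l$ and in $z$ with $\xi(z)=o$.*

(iii) *There are integers $K\ge R$ and $D\ge0$ with the following properties. From every state in*
$$G=\{z:\xi(z)=o,\ y_i\ge K\text{ for all }i\in I\},$$
*the path stays in $F$ forever with $\bar P$-probability at least $7/8$. For each $\eta>0$ and all large $n$, with $\bar P$-probability at least $1/2$ the first $n$ cycles from such a state stay in $F$ and satisfy*
$$\tfrac12\bar\tau n\le\tau_n\le2\bar\tau n,\qquad\max_{t\le\tau_n}|Y_t-Y_0-tv|\le\eta n,\qquad\max_{t\le\tau_n}\ell_t\le\ell_{\tau_n}+D.\tag{4}$$

PROOF. For (i), the first visit to $o$ and each of the next $n$ cycles take at most $\eta n/(6R)$ steps, except on an event whose probability has the stated form. The increments of $Y_t-tv$ over cycles have mean zero and an exponential moment. By Chernoff's bound, their first $n$ partial sums are at most $\eta n/3$ in norm, except with probability $Ce^{-cn}$. These bounds together give (i).

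For (ii), the levels at the starts of cycles form a random walk with positive drift. The probability that at least $j$ cycles start at a given level is therefore at most $\varrho^{j-1}$ for some $\varrho<1$. A cycle of length $\tau$ that starts at level $l'$ contributes at most $\tau\mathbf 1\{R\tau\ge|l-l'|\}$ to $V_l$. The strong Markov property and Minkowski's inequality give, for $\nu\ge1$,
$$\|V_l\|_\nu\le\sum_{l'\in\mathbb Z}\sum_{j\ge1}\varrho^{(j-1)/\nu}\,\big\|\tau\mathbf 1\{R\tau\ge|l-l'|\}\big\|_\nu<\infty .$$

For (iii), the strong law gives $\inf_t(Y_t^i-Y_0^i)>-\infty$ for $i\in I$, and this determines $K$. It also shows that the first two conditions in (4) have probability tending to 1. Let $t_i$ and $g_i$ be the length and the gain in level of the $i$th cycle. Then
$$\max_{t\le\tau_n}\ell_t-\ell_{\tau_n}\le\max_{j\le n}\Big(Rt_j-\sum_{i=j}^ng_i\Big).$$
Reversing the order of the cycles shows that the right side is stochastically smaller than $\sup_{j\ge1}(Rt_j-\sum_{i\le j}g_i)$, which is almost surely finite. Choose $D$ so that this supremum exceeds $D$ with probability at most $1/8$. $\square$

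The velocities are distinct and $T_x\ge(x-\ell_0)/R$. There is therefore a $\delta_0>0$ for which the events $N_x^k(\delta_0)$, $k=1,\dots,m$, are disjoint when $x$ is large. Consequently (L2) gives, for our fixed twist and each $\delta\in(0,\delta_0]$,
$$e^{\gamma x}P\big(N_x(\delta_0)\setminus N_x(\delta)\big)\le Ce^{-cx}.\tag{5}$$

We now define the boundary layers. For $a\ge0$, let $\mathcal S_a$ be the set of words of length $a$, read from $z_0$, for which $a$ is the smallest $t$ such that $Z_t\in G$ and $Z_t,\dots,Z_a\in F$.

For $b\ge1$ and $r>D$, let $\mathcal E_{b,r}$ be the set of words of length $b$, read by the free network from $\xi=o$, with two properties. The gain $\ell_t-\ell_0$ first reaches or exceeds $r$ at $t=b$. It is at least $r-D$ whenever $t\ge1$ and $\xi_t=o$. Put
$$\Phi(a)=\sum_{u\in\mathcal S_a}P(u)\,e^{\gamma\ell(z_0u)},\qquad\Psi(b)=\sum_{r>D}e^{\gamma r}P^f(\mathcal E_{b,r}).$$
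Only $r\le Rb$ contribute to the second sum.

**LEMMA 3.** *$\Phi(a)\le Ce^{-ca}$ and $\Psi(b)\le Ce^{-cb}$.*

PROOF. We may assume that $a$ and $b$ are large. Let $v_*=\min_{i\in I}v_i$. We split each sum into two parts, according to a small $\delta>0$. Words close to the line are controlled by the stability of the twist. The others are embedded in overflow paths of comparable length, to which (5) applies.

*Initial words close to the line.* Suppose that $u\in\mathcal S_a$ and $\max_{t\le a}|Y_t-tv|\le\delta a$. Put $t_0=\lceil2\delta a/v_*\rceil$, which is less than $a/2$ if $\delta$ is small. For $t_0\le t\le a$, every counter in $I$ is at least $\delta a\ge K$. By the minimality in the definition of $\mathcal S_a$, there is no visit to $o$ in $[t_0,a)$. At time $t_0$ we have $|\xi|\le\delta a$ and $H\le Ce^{C\delta a}$. Apply (1) from time $t_0$, and then (T2). These words contribute at most $Ce^{C\delta a-ca/2}$ to $\Phi(a)$, where $c$ and $C$ do not depend on $\delta$. This is exponentially small if $\delta$ is small.

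*The other initial words.* Now $\max_{t\le a}|Y_t-tv|>\delta a$. Append to $u$ any word $u'$ of $n=Ma$ cycles that stays in $F$ and satisfies (4), and let $x'$ be the final level. Along $uu'$,
$$|Y_t-tv|\le|Y_0|+2Ra+\eta n,$$
while
$$\ell_0-Ra+(\tfrac12\bar\tau v_1-\eta)n\le x'\le\ell_0+Ra+2R\bar\tau n .$$
Choose $\eta$ small and then the integer $M$ large. Then $ca\le x'\le Ca$, the level $x'$ exceeds every level visited by $u$, and the deviation from the line is at most $\delta_0x'$. Every path that begins with $uu'$ therefore lies in $N_{x'}(\delta_0)\setminus N_{x'}(\delta')$, for a fixed $\delta'>0$.

By (1),
$$P(uu')e^{\gamma x'}=P(u)e^{\gamma\ell(z_0u)}\bar P(u').$$
None of the words $uu'$ is a prefix of another, and $\sum_{u'}\bar P(u')\ge1/2$. By (5), the contribution to $\Phi(a)$ is at most $2\sum_{x'\ge ca}Ce^{-cx'}$, which is exponentially small in $a$.

*Final words with $|\xi_b|\le\delta b$.* For such a word $w\in\mathcal E_{b,r}$, (T1) gives $e^{\gamma r}P^f(w)\le Ce^{C\delta b}\bar P(w)$. On $\mathcal E_{b,r}$, either the first cycle lasts longer than $b/2$, or the level rises by less than $D+R$ in the $\lfloor b/2\rfloor$ steps that follow it. Thus $\bar P(\mathcal E_{b,r})\le Ce^{-cb}$, by (T2) and Lemma 2(i). Summing over $r\le Rb$ gives an exponentially small contribution if $\delta$ is small.

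*Final words with $|\xi_b|>\delta b$.* By (T3), there is a word $u_*$ of positive probability leading from $z_0$ to $G$. Follow it by any word $u'$ of $n=Mb$ cycles that stays in $F$ and satisfies (4), and then by $w\in\mathcal E_{b,r}$. Put $x'=\ell(z_0u_*u')+r$.

Choose $\eta$ small and then $M$ large. At the end of $u'$ the counters in $I$ exceed $R(b+1)$, so $w$ is read inside $F$. Since $r>D$, the last condition in (4) shows that $u_*u'w$ is an overflow word for the level $x'$. We have $cb\le x'\le Cb$. The deviation from the line is at most $C+\eta n+2Rb\le\delta_0x'$. It is at least $|\xi_b|>\delta b$, because $v_i=0$ for $i\in J$. So the word lies in $N_{x'}(\delta_0)\setminus N_{x'}(\delta')$, for a fixed $\delta'>0$.

By (1),
$$P(u_*u'w)e^{\gamma x'}=P(u_*)e^{\gamma\ell(z_0u_*)}\,\bar P(u')\,e^{\gamma r}P^f(w).$$
For given $x'$, distinct triples $(u',r,w)$ give distinct overflow words. Summing over $u'$, $r$ and $w$, and applying (5), bounds the contribution to $\Psi(b)$ by $Ce^{-cb}$. $\square$

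PROOF OF THEOREM 1. *Lower bound.* Fix a twist and a word leading from $z_0$ to $G$. From the end of this word, the twisted path stays in $F$ with probability at least $7/8$. For a random walk whose increments $g$ have positive mean, the expected overshoot of any nonnegative level is at most $E[(g^+)^2]/Eg$ (Lorden [17]). Hence there is a $D'$ such that, with probability at least $7/8$, the first cycle to end at or above level $x$ ends at or below $x+D'$. Applying (1) at the end of that cycle gives $\alpha(x)\ge ce^{-\gamma x}$.

*Regular words.* Fix a small $\delta_1\le\min(\delta_0,1/4)$ and a twist. For an overflow word $\omega$ of length $T$, let $a$ be the smallest $t$ such that $Z_t\in G$ and $Z_t,\dots,Z_T\in F$. Call $\omega$ *regular* for this twist if $\omega\in N_x(\delta_1)$, the time $a$ exists and $\ell_a<x-D$.

We claim that the words in $N_x(\delta_1)$ that are not regular have total probability at most $Ce^{-(\gamma+c)x}$. Let $t_0=\lceil2\delta_1x/v_*\rceil$ and $t_1=\lfloor x/(2v_1)\rfloor$. On $N_x(\delta_1)$, for large $x$, the following hold:

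- $T>t_1$;
- the counters in $I$ are at least $K$ throughout $[t_0,T]$;
- the level is below $x-D$ throughout $[0,t_1]$.

A word that is not regular therefore has no visit to $o$ in $(t_0,t_1]$. Moreover,
$$|\xi_{t_0}|\le\delta_1x,\qquad H(Z_{t_0})\le Ce^{C\delta_1x},\qquad H(Z_T)\ge ce^{\gamma x-C\delta_1x}.$$
By (1) and (T2), the probability in question is at most $Ce^{-\gamma x+C\delta_1x-c(t_1-t_0)}$. The constants do not depend on $\delta_1$, so the claim follows if $\delta_1$ is small enough.

Let $\mathcal D$ be the set of overflow words that are regular for no twist. The claim and (L2) give
$$P(\mathcal D)\le Ce^{-(\gamma+c)x}.\tag{6}$$

*Factorization.* For a regular word, let $s$ be the last time at which $\xi_s=o$ and $\ell_s<x-D$. Then $a\le s<T$. Put $b=T-s$ and $r=x-\ell_s$, and cut the word at times $a$ and $s$ as $\omega=u\tilde uw$. Then $u\in\mathcal S_a$ and $w\in\mathcal E_{b,r}$, and $\tilde u$ leads within $F$ to a state with $\xi=o$ and level $x-r$. By (1),
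$$P(\omega)=e^{-\gamma x}\,\big[P(u)e^{\gamma\ell(z_0u)}\big]\,\bar P(\tilde u)\,\big[e^{\gamma r}P^f(w)\big].\tag{7}$$
Let $j(\tilde u)$ be the number of visits to level $x-r$ during $[a,s]$. For fixed $u$ and $r$ and any $\theta\ge0$, Lemma 2(ii) gives
$$\sum_{\tilde u}\bar P(\tilde u)\,j(\tilde u)^\theta\le\bar E\big[V_{x-r}^{\theta+1}\big]\le C.\tag{8}$$
Sum (7), using (8) with $\theta=0$ and Lemma 3. The regular words have total probability at most $Ce^{-\gamma x}$. Together with (6) and the lower bound, this proves (i).

*The likelihood ratio of a regular word.* Membership in $\mathcal S_a$ can be read from the final state of an enlarged network. Extra counters detect whether the current state is in $G$. A flag in the phase records whether $G$ has been visited at an earlier time with no exit from $F$ since. All words of length $a$ that lead to the same enlarged state as $u$ belong to $\mathcal S_a$ and have the same final level. Lemmas 1 and 3 give
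$$P(u)e^{\gamma\ell(z_0u)}\le Ce^{\varepsilon a}U^0(u)\Phi(a)\le Ce^{\varepsilon a}U^0(u).$$

Similarly, enlarge the free network by counters that compare the gain with $r$ and with $r-D$, and $\xi$ with $o$. Allow no further step once the gain reaches $r$ or the second condition defining $\mathcal E_{b,r}$ fails. The parameter $r$ enters only through initial values, so
$$e^{\gamma r}P^f(w)\le Ce^{\varepsilon b}U^s(w)\Psi(b)\le Ce^{\varepsilon b}U^s(w).$$

In (2), keep only the term corresponding to this twist and these values of $a$ and $s$. On $N_x(\delta_1)$ the ratio $T/x$ is bounded. Also $r\le Rb$ and $j_s\le a+j(\tilde u)\le(a+1)j(\tilde u)$. Hence
$$Q(\omega)\ge c\,(a+1)^{-6}b^{-3}j(\tilde u)^{-3}\,U^0(u)\,\bar P(\tilde u)\,U^s(w).$$
Dividing (7) by this bound yields, for every $\varepsilon>0$,
$$P(\omega)/Q(\omega)\le Ce^{-\gamma x}e^{2\varepsilon(a+b)}j(\tilde u)^3 .$$

*Moments.* Raise the last bound to the power $\nu-1$, multiply by (7) and sum. By (8), the words regular for a given twist contribute to $E_Q[\hat\beta^\nu]$ at most
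$$Ce^{-\nu\gamma x}\sum_a\Phi(a)e^{2\nu\varepsilon a}\sum_b\Psi(b)e^{2\nu\varepsilon b}.$$
By Lemma 3, both series converge if $\varepsilon$ is small. For the remaining words, use (3) and (6), first choosing $M>\gamma/c_1$ and then $\varepsilon$ small. Their contribution is $o(\alpha(x)^{\nu-1}e^{-\gamma x})$. Part (ii) now follows from part (i). $\square$

PROOF OF PROPOSITION 2. Condition (L1) is immediate. Let $e_n=E[H(Z_n);\ n\text{ is an entrance time}]$, and split this expectation according to whether $|Y_n|\le\eta n$. On the first part, $H\le Ce^{C\eta n}$ and the tail of the lifetime applies. On the second, (a) applies. For small $\eta$ we obtain $e_n\le Ce^{-cn}$.

Fix a small $\delta>0$, and let $\delta'$ and $\delta''$ be chosen below. By (b), it suffices to consider paths with $Z_{T_x}\in F$ and $H(Z_{T_x})\ge e^{(\gamma-\delta'')x}$. Split such a path at its last entrance time $n\le T_x$, and apply (1) after that time.

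The terms with $n>\delta'x$ sum to at most $Ce^{-(\gamma-\delta''+c\delta')x}$. If $n\le\delta'x$ and $\delta'$ is small, then a path outside $N_x(\delta)$ must deviate by more than $\delta x/2$ from the line through $Y_n$ within the next $\lceil2x/v_1\rceil$ steps. By Lemma 2(i), these terms sum to at most
$$Ce^{-(\gamma-\delta''-C_0R\delta'+c_\delta)x},$$
where $c_\delta>0$ depends on $\delta$ but not on $\delta'$ or $\delta''$. Choosing $\delta'$ small, and then $\delta''$, gives (L2). $\square$

PROOF OF THEOREM 2. *Level crossing.* The counters are $\ell=\max_iS^i$ and $d_i=\ell-S^i$, and $R$ is twice a bound on $|X|$. The increment of $\ell$ is $\max_i(X^i-\min(d_i,R))$, so this is a network.

For $k$ with $\gamma_k=\gamma$, let $I$ consist of $\ell$ and the $d_j$ with $j\ne k$, and let $J$ be empty. In $F$ the level has increment $X^k$. Thus (T1) holds with $h=1$, and (T2) is trivial.

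Let $\bar v$ be the twisted mean of $X$, so that $\bar v_k>0$. Jensen's inequality under the twisted law, applied to $\gamma_jX^j-\gamma X^k$, gives $\gamma_j\bar v_j\le\gamma\bar v_k$. The inequality is strict unless $\gamma_jX^j=\gamma X^k$ almost surely. Whether $\gamma_j>\gamma$ or $\gamma_j=\gamma$, it follows that $\bar v_j<\bar v_k$ for $j\ne k$. This gives (T3), and it shows that different twists have different velocities.

Condition (L1) follows from Chernoff's bound for $P(S_t^i\ge0)$. For (L2), note that on $A_x$ some coordinate has $S^i_{T_x}\ge x$. Twist that coordinate by $\gamma_i$, so that the likelihood ratio is at most $e^{-\gamma_ix}$. This suffices if $\gamma_i>\gamma$. If $\gamma_i=\gamma$, the twisted walk stays within $\delta x/2$ of its mean for $\lceil2x/\bar v_i\rceil$ steps, except with probability $Ce^{-cx}$. For small $\delta$, the path then lies in $N_x^i(\delta)$.

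*Jackson networks.* Uniformize the chain. Let $I$ consist of the total population and $n_b$, let $J$ consist of the other queue lengths, and take $o=0$. Put $f'=\sum_jP_{bj}f_j$, which is less than 1. We have
$$\theta_i=P_{i0}+\sum_jP_{ij}\theta_j\quad(i\ne b),\qquad\Lambda_b=\sum_i\lambda_if_i+\Lambda_bf' .$$
By the first identity, the twist leaves the total service rate at each $i\ne b$ unchanged. It raises the total arrival rate by $(\rho^{-1}-1)\sum_i\lambda_if_i$ and lowers the service rate at $b$ by $\mu_b(1-\rho)(1-f')$. By the second identity these amounts are equal, so (T1) holds.

Under the twist, $\xi$ is an open Jackson network with routing probabilities $P_{ij}\theta_j/\theta_i$. Substitution in the traffic equations shows that its throughputs are $\Lambda_i\theta_i$. Its loads are $\rho_i\theta_i\le\rho_i/\rho<1$. In a stable open Jackson network, the time to empty from population $n$ exceeds $t$ with probability at most $Ce^{Cn-ct}$; this follows from the Lyapunov functions of [10]. It gives both (T2) and the exponential moment of the lifetime. The twisted flow into $b$ is $\mu_b$, so $n_b$ has drift $\mu_b(1-\rho)(1-f')>0$. Irreducibility gives the rest of (T3).

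By the product form, the expected number of visits to a state during a busy cycle is at most
$$C\prod_i\rho_i^{n_i}=C\rho^{\ell}\prod_{i\ne b}(\rho_i/\rho)^{n_i}.$$
At an entrance time $n_b=1$, and $H\le\rho^{-\ell}$, so condition (a) of Proposition 2 holds. The event in (b) forces $\sum_{i\ne b}n_i\ge cx$ at level $x$, so (b) holds as well.

*Shortest-queue routing.* Normalize so that $\lambda+\mu=1$, where $\mu=\sum_i\mu_i$. Let $I$ consist of the total population and the queue lengths $n_i$, and let $J$ consist of their pairwise differences, with $o=0$. The twist has $h=1$, arrival rate $\mu$ and service rates $\rho\mu_i$. Thus (T1) holds.

Let $\bar n$ and $n_{\min}$ be the mean and the minimum queue length, and put $V=\sum_i(n_i-\bar n)^2$. The twisted drift of $V$ is at most
$$2(1-\rho)\mu\,(n_{\min}-\bar n)+1\le-c\sqrt V+1 .$$
So $\sqrt V$ has bounded increments and a uniformly negative drift outside a finite set. The state $o$ can be reached from any state by arrivals. The standard drift argument applied to $e^{\eta\sqrt V}$, with $\eta$ small, gives (T2). Each queue has velocity $(\mu-\lambda)/n>0$, and (T3) follows. In the original network, the drift of $\sum_in_i^2$ is at most $-2(1-\rho)\sum_i\mu_in_i+1$. The same argument shows that the lifetime has an exponential moment.

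Let $\gamma'=\liminf_x(-x^{-1}\log\alpha(x))$. It is finite, and it is positive because of the tail of the lifetime. Let $g(y)$ be the expected number of visits to states with level $y$ and $n_{\min}\le1$. In such a state, some queue holds at least $(y-1)/(n-1)$ customers. That queue was a shortest one when it last received a customer, so the level $ny/(n-1)-C$ has already been reached. By Hölder's inequality and the tail of the lifetime, for every $\varepsilon>0$,
$$g(y)\le C\exp\Big(-(\gamma'-\varepsilon)\frac{ny}{n-1}\Big).$$

Splitting at the last visit to $\{n_{\min}\le1\}$ and using (1) gives $\alpha(x)\le C\sum_{y\le x}g(y)\rho^{x-y}$. Hence $\gamma'\ge\min\{\gamma,\ n\gamma'/(n-1)\}$, which forces $\gamma'\ge\gamma$. It follows that $g(y)\le Ce^{-(\gamma+c)y}$. Entrance states and states outside $F$ all have $n_{\min}\le1$, so both conditions of Proposition 2 hold. $\square$
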